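# Computation and Comparative Statics of Linear-Quadratic Cournot Equilibria with Unequal Lot Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd showed that a Cournot equilibrium in integers can be computed in $O(n\log n)$ time when inverse demand is linear and the $n$ producers have convex quadratic costs. His method needs all producers to use the same unit. For the same demand and costs, we obtain this bound when each producer has her own lot size and capacity, and we prove a matching lower bound for deterministic linear decision trees. If the lot sizes are within a constant factor of one another, as in Todd's model, we reduce the time to $O(n)$. We also find the best possible bound on the distance between a producer's integer and real equilibrium outputs; it is $(n+1)/4$ for $n\ge5$.

## 1 Introduction

A single good is supplied by $n$ producers. Let $q_i$ be the output of producer $i$, let $Q:=\sum_i q_i$, and let $Q_{-i}:=Q-q_i$. Her profit is

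$$\pi_i(q_i,Q_{-i}):=(a-bQ)_+\,q_i-c_iq_i-d_iq_i^2,$$

where $z_+:=\max\{0,z\}$, $a,b>0$, $c_i,d_i\ge0$, and $c_i+d_i>0$. She produces in indivisible lots of real size $u_i>0$, and can make at most $m_i$ of them, where $m_i$ is a positive integer or $\infty$. We write

$$U:=\max_i u_i,\qquad V:=\sum_i u_i,\qquad \rho:=U/\min_i u_i.$$

**Definition 1** *A vector $q$ is a lot equilibrium if each $q_i$ maximizes $\pi_i(\cdot,Q_{-i})$ over the integer multiples of $u_i$ in $[0,m_iu_i]$. It is a real equilibrium if each $q_i$ maximizes this function over the whole interval.*

Todd [16] studied *integer equilibria*, the case where all $u_i=1$ and all $m_i=\infty$. He computed one in $O(n\log n)$ time, and pointed out that his analysis depends on the common unit. This excludes, for instance, electricity producers whose generators differ in size. Here and below, time counts arithmetic operations, comparisons, and roundings to an integer.

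Existence is known much more generally, through potential functions and through fixed-point theorems for decreasing best responses: see Monderer and Shapley [13], Novshek [14], Kukushkin [12], and Dubey, Haimanko, and Zapechelnyuk [6]. With unequal lots, however, maximizing the potential is NP-hard, as we note in Section 3. For a common unit, Abolhassani et al. [1] handle concave inverse demand and convex costs in $O(n\log^2Q_{\max})$ time, where $Q_{\max}$ bounds the total output. Harks and Timmermans [10] treat several markets by way of congestion games with a common packet size, and Harks [9] proves further proximity bounds for such games. Hajiaghayi and Mahdavi [8] classify the complexity of network Cournot games with divisible outputs. We know of no earlier strongly polynomial algorithm for lot equilibria.

We improve Todd's algorithmic theorem in both scope and speed. A lot equilibrium can be found in $O(n\log n)$ time for arbitrary lot sizes and capacities (Theorem 1). If $\rho$ is bounded, and in particular for integer equilibria, $O(n)$ time suffices (Theorem 2). For unrestricted lot sizes, a deterministic linear decision tree needs $\Omega(n\log n)$ tests (Theorem 4). Our second algorithm also gives a polynomial bound for concave inverse demand and convex costs, with integer lot sizes and finite capacities (Theorem 3).

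We also close a gap in the comparative statics. Todd proved that a producer's integer and real equilibrium outputs differ by at most $n/2+1$. He gave examples approaching $(n-1)/4$, and suspected that about $n/2$ was possible. We show that the best bound is exactly

$$\kappa_n:=\max\left\{\frac{n+1}{4},\ \frac{2n-1}{n+1}\right\},$$

which equals $(n+1)/4$ for $n\ge5$ (Theorem 5).

Several ingredients come from earlier work. Like Todd, we express best responses in terms of total output, following Szidarovszky and Yakowitz [15]. Settling the largest players first is familiar from selfish load balancing [7]. For equal lots, our linear-time method applies a known scheme, used by Cheng and Eppstein [5] for apportionment: solve a continuous relaxation by median search, as in Brucker [4], and then select among $O(n)$ candidates. Our lower bound hides a permutation and a bit string, in the spirit of Afshani et al. [2]. The main new step is a rule that fixes the output of a large producer permanently while much smaller producers are still treated as continuous.

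Section 2 develops the algorithms. Section 3 contains examples, the lower bound, and the results on multiplicity and distance.

## 2 Existence and Computation

Dividing all profits by $b$, we may assume $b=1$. Put $e_i:=a-c_i$ and $g_i:=(1+2d_i)u_i$. The *threshold* of the $j$th lot of producer $i$ is

$$T_i(j):=e_i+(1+d_i)u_i-jg_i .$$

We write $q_i=u_ix_i$, so that $x_i$ counts lots. A *box* is the set of integer vectors $x$ with $l\le x\le h$, for given integer bounds $0\le l\le h\le m$. A point $x$ of a box is *stable* in it if, for every $i$,

$$x_i>l_i\ \Rightarrow\ Q\le T_i(x_i),\qquad\quad x_i<h_i\ \Rightarrow\ Q\ge T_i(x_i+1)-u_i. \tag{1}$$

Let $B_0$ be the box with $l_i=0$ and $h_i=\min\{m_i,\lfloor a/u_i\rfloor\}$. Todd's characterization of equilibria carries over as follows.

**Proposition 1** *The lot equilibria correspond exactly to the stable points of $B_0$. The same holds for the possibly infinite box with $l=0$ and $h=m$.*

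**Proof:** Whether or not we take the positive part of the price, zero output earns zero, and a positive output loses money if $Q\ge a$. Dropping the positive part therefore changes no best response, discrete or real. Neither does forbidding outputs above $a$. With the positive part dropped, moving from $j-1$ to $j$ lots raises the profit of producer $i$ by

$$u_i\,[\,e_i-Q_{-i}-(1+d_i)(2j-1)u_i\,]=u_i\,[\,T_i(j)-(Q_{-i}+ju_i)\,].$$

This decreases in $j$. So $x_i$ is optimal iff no feasible change by one lot is profitable, which is (1). $\square$

We will shrink $B_0$ to a single point. Call a subbox $B'$ of $B$ *safe* if every point stable in $B'$ is stable in $B$. Denote the bounds of $B'$ by $l',h'$. To prove it safe, it is enough to show that each of its stable points satisfies

$$Q\le T_i(l_i')\ \text{ if } l_i'>l_i,\qquad\quad Q\ge T_i(h_i'+1)-u_i\ \text{ if } h_i'<h_i. \tag{2}$$

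The point of a one-point box is stable in that box. Hence any chain of safe reductions from $B_0$ to a point yields a lot equilibrium.

Fix a finite box. Producer $i$ is *free* if $l_i<h_i$, and her lots $j$ with $l_i<j\le h_i$ are *undecided*. Let $[z]_i$ be the point of $[l_i,h_i]$ nearest to $z$. Let $y_i(t):=(T_i(0)-t)/g_i$, so that $T_i(j)\ge t$ iff $j\le y_i(t)$. We define a step supply and a continuous supply by

$$S_i(t):=u_il_i+u_i\,\#\{\text{undecided } j: T_i(j)\ge t\}=u_i\big[\lfloor y_i(t)\rfloor\big]_i,\qquad C_i(t):=u_i[y_i(t)]_i,$$

and write $S:=\sum_iS_i$ and $C:=\sum_iC_i$. Since $y_i(t-g_i)=y_i(t)+1$,

$$S_i(t)\le C_i(t)\le S_i(t-g_i). \tag{3}$$

A *supply curve of scale* $s>0$ is a sum $H=\sum_iH_i$, with $H_i\in\{S_i,C_i\}$, in which every free producer satisfies

$$u_i\le s\ \text{ if } H_i=S_i,\qquad\quad u_i+g_i\le s\ \text{ if } H_i=C_i.$$

For a producer who is not free, $S_i=C_i$ is constant. Making the same choices in a subbox gives a supply curve $H'$ of the same scale.

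A supply curve is bounded, nonincreasing, and left-continuous. It therefore has a unique *crossing*: a number $\tau$ with $H(\tau+)\le\tau\le H(\tau)$, where $H(\tau+)$ is the limit from the right. Equivalently, $\tau=\max\{t:H(t)\ge t\}$.

**Lemma 1** *Let $x$ be stable in a box, and let $H$ be a supply curve of scale $s$ for that box, with crossing $\tau$.*

*a) If $H(t)\le t$, then $Q\le t$.*

*b) If $H(t)\ge t-s$, then $Q\ge t-s$.*

*c) $\tau-s\le Q\le\tau$.*

**Proof:** The first condition in (1) gives $q_i\le S_i(Q)\le H_i(Q)$. Thus $Q\le H(Q)$, which implies both (a) and $Q\le\tau$.

For (b), suppose $Q<t-s$. If $x_i<h_i$, then $i$ is free and $T_i(x_i+1)\le Q+u_i<t-s+u_i$. Hence

$$q_i\ge S_i(t-s+u_i)\ge H_i(t),$$

where the last step uses the scale condition and (3). If $x_i=h_i$, then $q_i\ge H_i(t)$ trivially. Summing gives $H(t)\le Q<t-s$, which proves (b). Taking $t=\tau$ in (b) completes (c). $\square$

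The next lemma leaves a producer with at most two choices, and the one after it decides between them.

**Lemma 2** *Let $H$ be a supply curve of scale $s=u_i+g_i$, with $H_i=C_i$ and crossing $\tau$. Let $j:=\lfloor y_i(\tau)\rfloor$. Replacing the bounds of producer $i$ by $l_i':=[j]_i$ and $h_i':=[j+1]_i$ is safe.*

**Proof:** The new interval contains $[y_i(\tau)]_i$, so $C_i(\tau)$ is unchanged. The old and new functions $C_i$ are both continuous, so $H'$ also has crossing $\tau$. By Lemma 1, every stable point of the new box has $\tau-s\le Q\le\tau$.

If $l_i'>l_i$, then $l_i'\le j$, so $T_i(l_i')\ge\tau\ge Q$. If $h_i'<h_i$, then $h_i'\ge j+1$, so

$$T_i(h_i'+1)-u_i\le T_i(j+1)-g_i-u_i<\tau-s\le Q.$$

This verifies (2). $\square$

**Lemma 3** *Suppose $h_i=l_i+1$, and let $H$ be a supply curve of scale $u_i$. Put $T:=T_i(h_i)$. It is safe to fix $x_i=h_i$ if $H(T)\le T$, and to fix $x_i=l_i$ otherwise.*

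**Proof:** The scale condition forces $H_i=S_i$, so $H_i(T)=u_ih_i$. In the first case $H'(T)=H(T)\le T$, and Lemma 1(a) gives $Q\le T$ at every stable point of the new box. In the second case $H'(T)=H(T)-u_i>T-u_i$, and Lemma 1(b) gives $Q\ge T-u_i$. In both cases (2) holds. $\square$

Each lemma applies at one particular scale, so we visit the scales from largest to smallest.

**Algorithm 1** *(Arbitrary lot sizes)*

1. Start with the box $B_0$ and with $H_i=C_i$ for all $i$.
2. Give each producer $i$ a *trimming event* of value $u_i+g_i$ and a *fixing event* of value $u_i$.
3. Process the $2n$ events in nonincreasing order of value, skipping those of producers who are not free.
   - At the trimming event of $i$, apply Lemma 2 and then switch $H_i$ to $S_i$.
   - At the fixing event of $i$, apply Lemma 3.
4. Return $q_i=u_il_i$ for $i=1,\dots,n$.

**Theorem 1** *For arbitrary lot sizes and capacities, Algorithm 1 finds a lot equilibrium in $O(n\log n)$ time. For rational data, all numbers it computes have polynomial length.*

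**Proof:** Consider an event of value $s$. A producer who is still free has not yet had her fixing event, so $u_i\le s$. If she still uses $C_i$, she has not yet had her trimming event either, so $u_i+g_i\le s$. Thus $H$ has scale $s$. Trimming precedes fixing, so a producer who is free at her fixing event has $h_i=l_i+1$. The lemmas therefore apply, every reduction is safe, and the final box is a point.

For the running time, define a *term* with *key* $p$ to be a function $(\alpha-\beta t)\mathbf 1[t\le p]$. Each $H_i$ is always a constant plus at most two terms. Indeed, before trimming,

$$C_i(t)=u_il_i+\frac{u_i}{g_i}\Big((T_i(l_i)-t)_+-(T_i(h_i)-t)_+\Big),$$

and afterwards

$$S_i(t)=u_il_i+u_i(h_i-l_i)\,\mathbf 1[t\le T_i(h_i)].$$

Keep the sum of the constants, and store the terms in a balanced search tree ordered by key, adding together terms with equal keys. Each node also holds the sums of $\alpha$ and of $\beta$ over its subtree. There are $O(n)$ keys in all, so changing one $H_i$ or evaluating $H$ takes $O(\log n)$ time.

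To find the crossing, descend from the root, going right at key $p$ if $H(p)\ge p$ and left otherwise. If we accumulate the coefficients of the larger keys on the way, each test takes constant time. We end with consecutive keys $p<p'$, possibly $-\infty$ or $+\infty$, such that $p\le\tau<p'$. Between them $H(t)=\alpha-\beta t$, with known coefficients and $\beta\ge0$. Then

$$\tau=\max\{p,\ \alpha/(1+\beta)\}. \tag{4}$$

Each event thus takes $O(\log n)$ time. Sorting the events and building the tree take $O(n\log n)$.

Finally, the bounds $l_i,h_i$ are integers in $[0,a/u_i]$. Every stored number is a sum of $O(n)$ rational expressions of bounded size in the data and these integers. A crossing affects later steps only through the bounds, so the lengths stay polynomial. $\square$

When the lot sizes are comparable, we can avoid sorting. Suppose a nonincreasing function $H$ is given as a constant plus $N$ terms. Its crossing can be found in $O(N)$ time by the following median search. Evaluate $H$ at the median $p$ of the remaining keys, which can be selected in linear time [3]. If $H(p)\ge p$, continue to the right of $p$ and drop the terms with keys at most $p$. Otherwise continue to the left of $p$ and merge the terms with keys at least $p$ into one affine function. Each step at least halves the number of terms, and (4) finishes the search.

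**Lemma 4** *A safe subbox of $B_0$ with at most $4\rho n$ undecided lots can be found in $O(n)$ time.*

**Proof:** Let $x$ be stable in any finite box. If $x_i<h_i$, then (1) gives $x_i+1\ge y_i(Q+u_i)\ge y_i(Q)-1$. Hence $C_i(Q)-2u_i\le q_i\le C_i(Q)$ for every $i$, and so $0\le C(Q)-Q\le2V$. It follows that $t^-\le Q\le t^+$, where $t^-$ and $t^+$ are the solutions of

$$C(t^-)-t^-=2V,\qquad C(t^+)-t^+=0.$$

Compute $t^\pm$ for $B_0$ by median search, and put

$$l_i':=\big[\lfloor y_i(t^+)\rfloor\big]_i,\qquad h_i':=\big[\lceil y_i(t^-)\rceil\big]_i.$$

No $C_i$ changes on $[t^-,t^+]$. So the new box has the same $t^\pm$, and its stable points satisfy $t^-\le Q\le t^+$. If $l_i'>l_i$ then $T_i(l_i')\ge t^+$, and if $h_i'<h_i$ then $T_i(h_i'+1)\le t^-$. Thus (2) holds. Lastly,

$$\sum_iu_i(h_i'-l_i')\le C(t^-)-C(t^+)+2V\le4V,$$

and $V\le\rho n\min_iu_i$. $\square$

We now settle, in one round, all producers whose lot sizes exceed half the largest one remaining.

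**Algorithm 2** *(Comparable lot sizes)*

Start with the box of Lemma 4. While some producer is free, perform the following round. Then return $q_i=u_il_i$ for $i=1,\dots,n$.

1. Let $s$ be the largest lot size of a free producer, and let $\tau$ be the crossing of $S$.
2. Raise the lower bounds to take in every undecided lot with threshold above $\tau$. Then, producer by producer, take in as many undecided lots with threshold $\tau$ as possible while keeping $A:=\sum_iu_il_i\le\tau$.
3. Call $i$ *large* if she is still free and $u_i>s/2$. If nobody is large, end the round. Otherwise choose a large $k$ maximizing $L_k:=T_k(l_k+1)-u_k$. Set $h_k:=l_k+1$, and set $h_i:=l_i$ for every other large $i$.
4. Apply Lemma 3 to producer $k$, with $H=S$.

**Theorem 2** *Algorithm 2 finds a lot equilibrium in $O(\rho n\log(2\rho))$ time. In particular, an integer equilibrium can be found in $O(n)$ time.*

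**Proof:** The first part of Step 2 makes $A=S(\tau+)\le\tau$. In the second part, either every lot with threshold $\tau$ is taken in, so that $A=S(\tau)\ge\tau$, or some lot of size at most $s$ does not fit. Hence Step 2 ends with

$$\tau-s<A\le\tau.$$

In the resulting box, $S(t)=A<t$ for all $t>\tau$. By Lemma 1(a), its stable points have $Q\le\tau$. All lots taken in have thresholds at least $\tau$, so Step 2 is safe.

Every lot still undecided has threshold at most $\tau$, so $L_k<\tau-s/2$. Take a point stable in the box left by Step 3. If $x_k=l_k$, then $Q\ge L_k$ by (1). If $x_k=l_k+1$, then

$$Q\ge A+u_k>\tau-s/2>L_k.$$

In either case $Q\ge L_k\ge L_i$ for every large $i$. Since thresholds are nonincreasing in the lot number, this implies (2), and Step 3 is safe.

All free producers other than $k$ now have lot sizes at most $s/2<u_k$. So $S$ has scale $u_k$, and Step 4 is safe too.

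Each round at least halves $s$, so there are at most $1+\log_2\rho$ rounds. The function $S$ has one term for each undecided lot. By Lemma 4 and median search, a round takes $O(\rho n)$ time. $\square$

The rounds of Algorithm 2 do not need the thresholds to be evenly spaced. This lets us extend the result of [1] to unequal lots.

**Theorem 3** *Suppose the $u_i$ are integers and $M:=\sum_im_iu_i$ is finite. Let the profits be $P(Q)q_i-K_i(q_i)$, where $P$ is nonincreasing and concave on $[0,M]$ and each $K_i$ is convex. Then a lot equilibrium for these profits can be found with $O(n\log^2(2M)\log(2\rho))$ operations and function evaluations.*

**Proof:** For integers $1\le j\le m_i$ and $u_i\le t\le M$, put

$$G_i(j,t):=u_iP(t)+(j-1)u_i\big(P(t)-P(t-u_i)\big)-K_i(ju_i)+K_i((j-1)u_i).$$

This is the gain from the $j$th lot when it brings the total to $t$. It is nonincreasing in both $j$ and $t$.

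Redefine $T_i(j)$ as $1/2$ plus the largest $t$ with $G_i(j,t)\ge0$, taking $t=u_i-1$ if there is none. Then $T_i(j)$ is nonincreasing in $j$. Suppose (1) holds with $l=0$ and $h=m$. The gains $G_i(j,Q_{-i}+ju_i)$ are then nonnegative for $j\le x_i$ and negative for $j>x_i$, so $x$ gives an equilibrium.

Define $S_i$ by counting lots as before. With $H=S$, the proofs of Lemmas 1 and 3 and of the safety of a round use only the monotonicity of the thresholds. We may therefore run the rounds of Algorithm 2 from the box with $l=0$ and $h=m$.

Testing $T_i(j)\ge t$ takes constant time, so bisection finds any $T_i(j)$ or $S_i(t)$ in $O(\log(2M))$ time. The crossing is a threshold or a value of $S$, and hence a multiple of $1/2$ in $[0,M]$. Bisection finds it with $O(\log(2M))$ evaluations of $S$. Step 2 needs only $S_i(\tau)$, $S_i(\tau+1/2)$, and one rounded division for each producer. Each of the at most $1+\log_2\rho$ rounds thus takes $O(n\log^2(2M))$ time. $\square$

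## 3 Examples, a Lower Bound, and Comparative Statics

We return to linear inverse demand and quadratic costs.

**Examples.** Let $a=41$ and $b=1$, and take three producers with $c_i=1$, $d_i=0$, $m_i=\infty$, and $u=(7,3,1)$. The real equilibrium is $(10,10,10)$. Algorithm 1 runs as follows.

| Event value | Computation | Result |
|---|---|---|
| 14 | $\tau=131/4$ | $x_1\in\{2,3\}$ |
| 7 | $T=26,\ H(T)=53$ | $x_1=2$ |
| 6 | $\tau=98/3$ | $x_2\in\{3,4\}$ |
| 3 | $T=31,\ H(T)=36$ | $x_2=3$ |
| 2 | $\tau=32$ | $x_3\in\{9,10\}$ |
| 1 | $T=31,\ H(T)=33$ | $x_3=9$ |

It returns $q=(14,9,9)$, with total 32. Another equilibrium is $(7,12,10)$, with total 29. With unequal lots, then, the totals need not be adjacent integers.

For a second example, take any lot sizes and any $z\in[0,V]$, and set

$$b=1,\qquad d_i=0,\qquad m_i=1,\qquad a=2V,\qquad c_i=a-z-u_i/2. \tag{5}$$

Here $T_i(1)=z+u_i/2$, so $x\in\{0,1\}^n$ gives an equilibrium iff

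$$Q-z\le u_i/2\ \text{ whenever } x_i=1,\qquad z-Q\le u_i/2\ \text{ whenever } x_i=0. \tag{6}$$

Thus $z$ is an equilibrium total iff some subset of the $u_i$ sums to $z$, which is NP-hard to decide. The standard potential $\sum_i\big(e_iq_i-(\tfrac12+d_i)q_i^2\big)-Q^2/2$ reduces to $zQ-Q^2/2$, so maximizing it is NP-hard as well.

The same family gives our lower bound. Consider the instances with $b=1$, $d_i=0$, and $m_i=1$. A *linear decision tree* for them is a finite tree whose internal nodes branch three ways on the sign of an affine function of $(a,c,u)$, with arbitrary real coefficients. Each leaf names a vector $x\in\{0,1\}^n$.

**Theorem 4** *Every linear decision tree that finds a lot equilibrium for all $n$-producer instances with $b=1$, $d_i=0$, and $m_i=1$ has depth at least $\log_5 n!=\Omega(n\log n)$. Depth $O(n\log n)$ suffices.*

**Proof:** On these instances Algorithm 1 is such a tree. Since $u_i/g_i=1$, every quantity it compares is linear in the data, with coefficients determined by earlier outcomes. Its roundings amount to comparing $a$ with $u_i$, and $\tau$ with $T_i(0)$ and $T_i(1)$. This gives the upper bound.

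Now fix a correct tree of depth $D$. For a permutation $r$ of $1,\dots,n$ and a vector $\sigma\in\{0,1\}^n$, take (5) with

$$u_i=R^{r_i},\qquad z=\sum_i\sigma_iu_i,$$

where $R\ge4$ is chosen below.

The only equilibrium is $x=\sigma$. It clearly satisfies (6). If $x\ne\sigma$, let $i$ have the largest lot among the producers with $x_i\ne\sigma_i$. All smaller lots together total less than $u_i/3$, so (6) fails for $i$.

On these instances the function tested at a node has the form

$$\gamma_0+\lambda z+\sum_i\gamma_iu_i=\gamma_0+\sum_i(\gamma_i+\lambda\sigma_i)R^{r_i},$$

where $\lambda$ and the $\gamma$'s depend only on the node. Call $\gamma_i+\lambda\sigma_i$ the *coefficient* of producer $i$. The tree is finite, so we can take $R$ so large that the sign is always that of the nonzero coefficient with the largest lot. If all coefficients vanish, the sign is that of $\gamma_0$.

Fix $r$. We walk down the tree, choosing the bits $\sigma_i$ as we go, in decreasing order of lot size. The outcome at a node is already determined in each of three cases: $\lambda=0$; all bits have been chosen; or some producer whose bit has been chosen has a nonzero coefficient. At any other node, we choose the next bit so that its producer has a nonzero coefficient, which is possible because $\lambda\ne0$. This determines a nonzero outcome, and we *mark* the node.

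Every completion of the chosen bits leads to the leaf we reach. Different completions have different unique equilibria. So all $n$ bits have been chosen, exactly $n$ nodes are marked, and the leaf names $\sigma$.

The marked path determines $r$. Its leaf gives $\sigma$, and hence all coefficients along the path. The producer with the $k$th largest lot has a nonzero coefficient at the $k$th marked node, and a zero coefficient at every later marked node. Her rank can thus be read from the last marked node at which her coefficient is nonzero.

A marked path is a word of length at most $D$ in five symbols: three outcomes for an unmarked node and two for a marked one. These words end at leaves, so none is a proper prefix of another. Hence $n!\le5^D$. $\square$

We finally compare equilibria. Put $w_i:=1/(1+2d_i)\in(0,1]$. By the first-order conditions, $q^*$ is a real equilibrium with total $Q^*$ iff each $q_i^*$ is the point of $[0,m_iu_i]$ nearest to $w_i(e_i-Q^*)$. The sum of these points is continuous and nonincreasing in $Q^*$, so there is exactly one real equilibrium. For integer equilibria, parts (a) and (b) below are due to Todd [16].

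**Theorem 5** *Let $q$ be a lot equilibrium and $q^*$ the real equilibrium.*

*a) The total of any other lot equilibrium differs from $Q$ by at most $U$.*

*b) $|Q-Q^*|\le V/2$.*

*c) $|q_i-q_i^*|\le\kappa_nU$ for every $i$. For each $n$, the constant $\kappa_n$ cannot be reduced, even for integer equilibria.*

**Proof:** Part (a) is Lemma 1(c) for the box $B_0$, with $H=S$ and $s=U$.

For the other parts, write (1) with $l=0$ and $h=m$ as

$$\begin{aligned}
q_i&\le w_i(e_i-Q)+(1+w_i)u_i/2 &&\text{if } q_i>0,\\
q_i&\ge w_i(e_i-Q)-(1+w_i)u_i/2 &&\text{if } q_i<m_iu_i.
\end{aligned}\tag{7}$$

Let $\delta_i:=q_i-q_i^*$ and $\Delta:=\sum_i\delta_i$. If $\delta_i>0$, then $q_i>0$ and $q_i^*<m_iu_i$, and the latter implies $q_i^*\ge w_i(e_i-Q^*)$. Arguing symmetrically when $\delta_i<0$, we obtain

$$\delta_i>0\ \Rightarrow\ \delta_i\le\frac{u_i}2+w_i\Big(\frac{u_i}2-\Delta\Big),\qquad
\delta_i<0\ \Rightarrow\ -\delta_i\le\frac{u_i}2+w_i\Big(\frac{u_i}2+\Delta\Big). \tag{8}$$

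These conditions are unchanged when $\delta$ is replaced by $-\delta$, so it is enough to derive upper bounds from them.

If $\Delta>U/2$, then every $\delta_i\le u_i/2$, so $\Delta\le V/2$. Otherwise $\Delta\le U/2\le V/2$. This proves (b).

For (c), note that (8) remains true with each $u_i$ replaced by $U$. Dividing through, we may take $U=1$. Suppose $\delta_i>0$. If $\Delta\ge1/2$, then $\delta_i\le1/2\le\kappa_n$. Otherwise $w_i\le1$ gives

$$\delta_i\le1-\Delta. \tag{9}$$

We combine this with $\delta_i=\Delta-\sum_{j\ne i}\delta_j$ in two cases.

(i) If $\Delta\le-1/2$, then (8) gives $-\delta_j\le1/2$ for all $j$. So $\delta_i\le\Delta+(n-1)/2$. Adding (9) yields $\delta_i\le(n+1)/4$.

(ii) If $|\Delta|<1/2$, then (8) gives $-\delta_j\le1+\Delta$ for all $j$. So $\delta_i\le n\Delta+n-1$. Adding $n$ times (9) yields $\delta_i\le(2n-1)/(n+1)$.

It remains to show that $\kappa_n$ is best possible. Take $b=1$, all $u_i=1$, and all $m_i=\infty$. Choose the $d_i$ so that $w_1=1$ and $w_j=w\in(0,1]$ for $j>1$. Let every $q_i$ equal a large integer $N$, so that $Q=nN$, and set

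$$e_1:=Q+N-1,\qquad e_j:=Q+\frac{N+(1+w)/2}{w}\quad(j>1).$$

Take any $a>\max_ie_i$ and put $c_i:=a-e_i$. Then (7) holds, so $q$ is an integer equilibrium. Now define

$$\Delta:=\frac{1-(n-1)(1+w)/2}{2+(n-1)w},\qquad \delta_1:=1-\Delta,\qquad \delta_j:=-w\Delta-\frac{1+w}2\quad(j>1).$$

The $\delta_i$ sum to $\Delta$, and $q^*:=q-\delta$ satisfies $q_i^*=w_i(e_i-Q^*)$ for all $i$. For large $N$ it is positive, so it is the real equilibrium. When $w=1$ we get $\delta_1=(2n-1)/(n+1)$, and as $w\to0$ we get $\delta_1\to(n+1)/4$. $\square$

We end with two comments on the scope of the results. First, Theorem 4 concerns deterministic linear tests. It does not rule out a faster method that uses randomization or nonlinear operations on the data. Second, its instances have lot sizes of very different magnitudes, and Theorem 2 shows that an unbounded ratio is needed for any superlinear bound on the running time. We have not determined the best dependence on $\rho$ between these extremes.
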